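# The Price of Scale Invariance: Stochastic GELU Networks Can Memorize at Constant KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian flatness bounds become invariant to parameter rescaling when the prior variances are chosen after training. Tsuzuku et al. (2020) paid for this choice with an additive term proportional to the number of parameters, or to the number of nodes when the variances factor over rows and columns. We show that this price is real. For GELU, SiLU and related activations, every labeling of a finite set of nonzero nonnegative inputs is fitted with error $\epsilon$ by a Gaussian stochastic network whose KL divergence from the centered prior with the same variances is $O(\log(1/\epsilon))$. All its hidden weights have mean zero. With $n$ parameters, and with depth and input dimension $O(\log n)$, such networks fit all labelings of $n/\mathrm{polylog}(n)$ points. For these architectures, every distribution-free bound based on the training error and the scale-invariant KL term therefore needs almost as many samples as there are parameters. For node-wise variances, the node count is necessary up to logarithms in sufficiently wide residual networks with these activations and high-dimensional inputs. Without skip connections, and with scales from a fixed finite grid, the price is logarithmic in the width for every activation. Finally, ReLU and tanh networks with centered priors admit a bound independent of width and depth when the inputs lie in a fixed compact box inside the positive orthant.

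## 1. Introduction

Flat minima have long been proposed as an explanation of generalization in neural networks (Hochreiter & Schmidhuber, 1997). PAC-Bayesian analysis makes the proposal precise: if the training loss tolerates Gaussian weight noise that is large compared with the weights, then the noisy network generalizes (Dziugaite & Roy, 2017; Neyshabur et al., 2017).

Dinh et al. (2017) observed that rescaling the parameters changes flatness without changing the function. The natural repair gives each weight $\bar\theta_e$ its own noise scale $\sigma_e$ and measures complexity by the scale-invariant quantity

$$K=\frac12\sum_e \bar\theta_e^2/\sigma_e^2 .$$

The penalties of variational dropout and automatic relevance determination (ARD) are variants of $K$. However, $K$ is a KL divergence from a prior that depends on the data. Tsuzuku et al. (2020) obtained valid bounds by adding a term proportional to the number of parameters. They reduced it to the number of nodes by allowing only row and column scales.

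These terms come from counting the possible scales. They could be artifacts of the proof, since a weight with mean zero looks like pure noise whatever its variance. If they were, scale-invariant flatness would explain generalization by itself. This paper makes three contributions.

- **Parameter-wise scales.** With activations such as GELU, the variances can store any labeling of a finite set of nonzero nonnegative inputs while $K$ stays constant. They can store $n/\mathrm{polylog}(n)$ labels in $n$ parameters.
- **Node-wise scales.** For the same activations, the node count is necessary up to logarithms in wide residual networks with high-dimensional inputs. In networks without skip connections and with a fixed grid of scales, the dependence on width is logarithmic.
- **The role of the activation.** For ReLU and tanh with centered priors, $K$ controls a Lipschitz constant in logarithmic input coordinates at every width and depth. Thus GELU and ReLU behave in opposite ways.

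The mechanism is as follows. A wide layer with zero-mean weights maps the variance of its input almost deterministically to the variance of its output. For ReLU this map is linear. For GELU it is slightly superlinear, and iterating it gives a threshold gate that costs no KL divergence.

Sec. 3 defines the price of scale invariance. Secs. 4 and 5 treat parameter-wise and node-wise scales, Sec. 6 treats ReLU and tanh, and Sec. 7 compares the results with existing bounds. All proofs are in the appendices.

**Remark:** Like the bounds of Tsuzuku et al., our results concern stochastic networks. They use no second-order approximation. The lower bounds are constructions, and we do not claim that gradient methods find them.

## 2. Related work

Neyshabur et al. (2017) adapted the noise to the magnitude of each weight, and Tsuzuku et al. (2020) made the cost of doing so explicit. Rouchouse et al. (2025) optimize the KL term over function-preserving rescalings of ReLU networks. That optimization is free because it does not change the prior on functions. We study scale choices that do change it, and we know of no published lower bound on their cost.

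Variational dropout uses the improper log-uniform prior (Kingma et al., 2015; Molchanov et al., 2017). Hron et al. (2018) showed that its posterior is generally improper, and Kharitonov et al. (2018) derived a similar objective from ARD. The closest precursor of our construction is the empirical work of Neklyudov et al. (2019). They found that networks containing a few zero-mean layers can be trained, and that variational dropout sometimes produces such layers. Their experiments retain ordinary trained layers, whereas all our hidden layers have mean zero. Lotfi et al. (2022) documented overfitting of the marginal likelihood.

Foong et al. (2020) proved a universality theorem for deep mean-field posteriors without controlling the KL divergence. With a fixed prior and odd activations, wide mean-field networks instead ignore the data (Coker et al., 2022). Pruning or rescaling a random network is also very expressive (Malach et al., 2020; Giannou et al., 2023). There the scales depend on the realized weights, while ours must work for a fresh draw.

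We borrow several ideas. The variance map comes from signal propagation theory (Poole et al., 2016), and Roberts et al. (2022) discuss its fixed points for GELU and SiLU. Replacing a wire by a bundle of unreliable units is due to von Neumann (1956). Our circuits are decision lists (Rivest, 1987) and lookup tables with a split address, as in classical circuit synthesis (Lupanov, 1958). Counting parameters up to permutation is familiar from covering-number bounds (Deng et al., 2026).

## 3. Scale invariance in the PAC-Bayesian framework

### 3.1. Networks and stochastic classifiers

Let $\phi$ be an activation function. A *plain network* with input dimension $p$, width $h$ and depth $d$ is

$$x^{0}=x,\qquad x^{l}=\phi\big(W^{(l)}(x^{l-1},1)\big)\in\mathbb R^h,\qquad f_\theta(x)=W^{(d+1)}(x^{d},1)\in\mathbb R. \tag{1}$$

A *residual network* has $h\times h$ matrices $U^{(l)},W^{(l)}$ and is

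$$x^{0}=(x,0)\in\mathbb R^h,\qquad x^{l}=x^{l-1}+U^{(l)}\phi\big(W^{(l)}x^{l-1}\big),\qquad f_\theta(x)=W^{(d+1)}x^{d}. \tag{2}$$

In both cases $l=1,\dots,d$, and $\theta\in\mathbb R^n$ collects the parameters. Labels are $\pm1$ and the loss is $\mathbf 1[yf_\theta(x)\le0]$. For a distribution $\mathbb Q$ over parameters, $\mathcal L_{\mathcal D}(\mathbb Q)$ is the expected loss on the data distribution $\mathcal D$. Likewise, $\mathcal L_{\mathcal S}(\mathbb Q)$ is the expected loss on a sample $\mathcal S$ of $m$ independent draws.

For scales $\sigma\in[0,\infty)^n$ and $\rho\in\mathbb R^n$, let $\mathbb Q_{\sigma,\rho}$ be the law of

$$\theta=\sigma\odot(\rho+\xi),\qquad \xi\sim\mathcal N(0,I),$$

where $\rho_e=0$ whenever $\sigma_e=0$. This is the form of posterior used by Tsuzuku et al. Its mean is $\bar\theta=\sigma\odot\rho$. The matching prior is $\mathbb P_\sigma=\mathbb Q_{\sigma,0}$, and

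$$K=\mathrm{KL}[\mathbb Q_{\sigma,\rho}\,\|\,\mathbb P_\sigma]=\tfrac12\|\rho\|^2. \tag{3}$$

The ARD penalty $\frac12\sum_e\ln(1+\rho_e^2)$ is at most $K$. So is the log-uniform penalty, normalized to vanish at $\rho=0$, because its derivative in $\rho_e^2/2$ is at most one (Hron et al., 2018, Proposition 2). Our lower bounds therefore apply to both.

We say that $\mathbb Q$ *fits* a labeling $y:X\to\{\pm1\}$ with error $\epsilon$ if $\mathbb Q(y(x)f_\theta(x)\le0)\le\epsilon$ for every $x\in X$. Throughout, $0<\epsilon<1/2$ and

$$K_\epsilon=73\ln(3/\epsilon).$$

In particular, $K_{0.1}<250$.

### 3.2. Price of choosing the scales after training

Fix an architecture and a family $\mathcal G$ of scale vectors. The *price* of $\mathcal G$ is the infimum of the numbers $\Xi\ge0$ with the following property. For all $\mathcal D$, $m$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

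$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{KL}[\mathbb Q\,\|\,\mathbb P_\sigma]+\Xi+\ln(1/\delta)}{\lambda}+\frac{\lambda}{2m}\qquad\text{for all }\sigma\in\mathcal G\text{ and all }\mathbb Q. \tag{4}$$

For a single prior, (4) holds with $\Xi=0$ (Alquier et al., 2016). A union bound gives $\Xi\le\ln|\mathcal G|$.

Let $\mathcal B\subset[0,\infty)$ be a finite grid. The *parameter-wise* family is $\mathcal B^n$. In the *node-wise* family, each weight matrix has scales $\sigma_{ij}=\alpha_i\beta_j$, with its own factors $\alpha_i,\beta_j\in\mathcal B$. Our lower bounds use

$$\mathcal B_R=\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le R\}.$$

### 3.3. Superlinear rectifiers

We call a continuous function $\phi$ a *superlinear rectifier* if

$$A:=\sup_z|\phi(z)-\max(z,0)|<\infty$$

and the function

$$\psi(z):=\frac{\phi(z)^2+\phi(-z)^2}{z^2}$$

is nondecreasing and not constant on $(0,\infty)$.

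GELU, SiLU and hard-swish are examples. Each has the form $zF(z)$ for a continuous symmetric distribution function $F$ with light tails, so $\psi=F^2+(1-F)^2$ increases from $1/2$ to $1$.

Another example is $\max(z-c,0)$ with $c>0$. Our lower bounds thus also cover ReLU networks whose prior centers the hidden biases at a fixed negative value. ReLU itself is excluded because it has $\psi\equiv1$.

## 4. Parameter-wise normalization and memorization

We first show that a bounded value of $K$ places no restriction on the labels.

**Theorem 4.1.** *Let $\phi$ be a superlinear rectifier, let $X\subset[0,\infty)^p\setminus\{0\}$ be finite, and let $y$ be any labeling of $X$. There are a plain network and a posterior $\mathbb Q_{\sigma,\rho}$ that fits $y$ with error $\epsilon$ and has $K\le K_\epsilon$. The vector $\rho$ vanishes outside the output layer.*

Some scales in the construction are zero. By continuity, replacing them with sufficiently small positive numbers keeps $K$ unchanged and the error below $2\epsilon$.

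The next theorem shows that the variances store labels at a nearly optimal rate.

**Theorem 4.2.** *For every superlinear rectifier there is a constant $C$ such that the following holds for all integers $k\ge2$ and all $\epsilon$. There are a set $X\subset\{0,1\}^{4k}$ of $4^k$ points and a plain network with*

$$d\le Ck,\qquad 2^k\le h\le2^kk^C\ln(3/\epsilon),$$

*in which every labeling of $X$ is fitted with error $\epsilon$ by some $\mathbb Q_{\sigma,\rho}$ with $K\le K_\epsilon$. The scales lie in $\mathcal B_R$ with $R=C\ln h$, and $\rho$ vanishes outside the output layer.*

**Corollary 4.3.** *Take the network of Theorem 4.2 with $\epsilon=0.1$, and let $n$ be its number of parameters. There is a distribution $\mathcal D$ with constant label such that, for every sample of size $m\le4^k/10$ from its support, some $\mathbb Q_{\sigma,\rho}$ with $\sigma\in\mathcal B_R^n$ satisfies*

$$K\le250,\qquad\mathcal L_{\mathcal S}(\mathbb Q_{\sigma,\rho})\le0.1,\qquad\mathcal L_{\mathcal D}(\mathbb Q_{\sigma,\rho})\ge0.8. \tag{5}$$

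*For large $k$ and a constant $C'$ depending only on $\phi$, we have $4^k/10\ge n/(\ln n)^{C'}$, and the price of the parameter-wise family satisfies*

$$\frac{n}{(\ln n)^{C'}}\le\Xi\le C'n\ln\ln n. \tag{6}$$

Statement (5) excludes more than bounds of the additive form (4). Consider any distribution-free bound that holds uniformly over $\sigma$ and $\rho$ and is a nondecreasing function of the training error and $K$. At training error $0.1$ and $K=250$, it must be at least $0.8$ until $m$ exceeds $n/(\ln n)^{C'}$.

The construction also applies to model selection by marginal likelihood.

**Corollary 4.4.** *In the setting of Theorem 4.1, with $|X|=M\ge2$, there are a plain network and a centered prior $\mathbb P_\sigma$ such that one draw from $\mathbb P_\sigma$ classifies all of $X$ correctly with probability at least $\frac14(6M)^{-146}$. For the set in Theorem 4.2, $M\,\mathrm{polylog}(M)$ parameters suffice.*

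A fixed prior gives an average labeling probability at most $2^{-M}$. Once the variances are fitted, every labeling has log-evidence at least $-O(\ln M)$, including pure noise.

Finally, we obtain a counterpart of the result of Dinh et al. (2017) for scale-invariant PAC-Bayesian flatness.

**Corollary 4.5.** *Let $\phi$ be GELU, SiLU or hard-swish. Let $f$ be any plain network, and let $X\subset[0,\infty)^p\setminus\{0\}$ be a finite set on which $f\neq0$. There are a larger plain network and a posterior $\mathbb Q_{\sigma,\rho}$ with $K\le K_{\epsilon/2}+1$ that fits $\operatorname{sign}f$ on $X$ with error $\epsilon$, and whose mean $\bar\theta$ satisfies $f_{\bar\theta}=f$ on all of $\mathbb R^p$.*

Thus any such network can be made flat at the posterior's noise level without changing its function. We make no claim about intermediate noise levels.

## 5. Node-wise normalization

Tsuzuku et al. argued that the step from parameter-wise to node-wise scales is essential. In plain networks, it saves more than their analysis shows. Hidden units can be permuted, so only the histogram of their scales has to be paid for.

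**Theorem 5.1.** *For plain networks with any measurable activation and any finite grid $\mathcal B$, the price of the node-wise family satisfies*

$$\Xi\le(p+d+2)\ln|\mathcal B|+d\,|\mathcal B|^2\ln(h+1). \tag{7}$$

For the network and grid of Corollary 4.3, this is $O(\ln^4n)$. The parameter-wise price for the same network and grid is at least $n/\mathrm{polylog}(n)$.

In a residual network, all blocks share the same channels, so a single permutation has to serve all of them. The node count then returns.

**Theorem 5.2.** *For every superlinear rectifier there is a constant $C$ such that the following holds whenever $C\le d\le h/(\ln h)^C$ and $h\ge C$. For a suitable input dimension $p\le h$, the residual network of width $h$ and depth $d$ fits every labeling of some set of at least $hd/(C\ln d)$ points. It does so with error $0.1$, with $K\le250$, and with node-wise scales from $\mathcal B_R$, where $R=C\ln h$. The price of the node-wise family satisfies*

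$$\frac{hd}{C\ln d}\le\Xi\le(4hd+h+1)\ln|\mathcal B_R|. \tag{8}$$

For a plain network with the same $p$, $h$, $d$ and grid, (7) gives $O(h\ln\ln h+d\ln^3h)$.

## 6. Dependence on the activation function

We call $\phi$ *sublinear* if, for all $z\in\mathbb R$ and $t\ge1$, we have $\phi(tz)=r\phi(z)$ for some $r\in[1,t]$. ReLU, leaky ReLU, ELU and tanh are sublinear. Theorem 4.1 fails for all of them.

**Theorem 6.1.** *Let $\phi$ be sublinear. Consider any plain network and any $\mathbb Q=\mathbb Q_{\sigma,\rho}$. If $x_i'=e^{t_i}x_i$ with $|t_i|\le\Delta$ for all $i$, then for $y=\pm1$,*

$$\big|\mathbb Q(yf_\theta(x)\le0)-\mathbb Q(yf_\theta(x')\le0)\big|\le\Delta\sqrt{K/2}. \tag{9}$$

*If the inputs lie in $[e^{-r},1]^p$, then with probability at least $1-\delta$, simultaneously for all widths, depths, $\sigma$ and $\rho$,*

$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{1+r\sqrt{2K}}{m^{1/(p+2)}}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{10}$$

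For example, take $M$ points of $[1/e,1]$ with equally spaced logarithms and alternating labels. By (9), fitting them with error $0.1$ requires $K\ge(M-1)^2$ for ReLU or tanh, whatever the size of the network. For GELU, $K\le250$ suffices.

## 7. Comparison with existing bounds

The bounds of Tsuzuku et al. rest on inequalities of the form (4) in which $\Xi$ is the logarithm of the number of scale choices (their Eqs. (70) and (98)). Corollary 4.3 and Theorem 5.2 show that, for general architectures, the parameter count and the node count in such inequalities are optimal up to polylogarithmic factors. Theorem 5.1 improves the node count for wide plain networks.

Bounds with a fixed prior, or with a small family of priors (Dziugaite & Roy, 2017), are unaffected. So are bounds that optimize only over symmetries of the network (Rouchouse et al., 2025). Our results also leave room for bounds tied to a particular rule for choosing $\sigma$, and for bounds that use other information about the posterior.

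We have not determined the exact logarithmic factors. The rate in (10) deteriorates with the input dimension and serves only to separate the two classes of activations. Some activations, including softplus and the logistic sigmoid, belong to neither class.

## 8. Conclusion

In deep networks with superlinear rectifiers, the variances of zero-mean weights can carry nearly as many labels as there are parameters. A scale-invariant KL term does not charge for this information, so it cannot certify generalization by itself. Restricting to node-wise scales on a fixed grid removes almost all dependence on the width in plain networks. In residual networks, a price close to the number of nodes can remain.

## References

Alquier, P., Ridgway, J., and Chopin, N. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 17, 2016.

Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W., and Doshi-Velez, F. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.

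Deng, R., Shen, G., and Xiong, T. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.

Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. Sharp minima can generalize for deep nets. *ICML*, 2017.

Dziugaite, G. K. and Roy, D. M. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

Foong, A. Y. K., Burt, D. R., Li, Y., and Turner, R. E. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

Giannou, A., Rajput, S., and Papailiopoulos, D. The expressive power of tuning only the normalization layers. *COLT*, 2023.

Hochreiter, S. and Schmidhuber, J. Flat minima. *Neural Computation*, 9(1), 1997.

Hron, J., Matthews, A. G. de G., and Ghahramani, Z. Variational Bayesian dropout: pitfalls and fixes. *ICML*, 2018.

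Kharitonov, V., Molchanov, D., and Vetrov, D. Variational dropout via empirical Bayes. arXiv:1811.00596, 2018.

Kingma, D. P., Salimans, T., and Welling, M. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.

Lotfi, S., Izmailov, P., Benton, G., Goldblum, M., and Wilson, A. G. Bayesian model selection, the marginal likelihood, and generalization. *ICML*, 2022.

Lupanov, O. B. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1, 1958.

Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.

Molchanov, D., Ashukha, A., and Vetrov, D. Variational dropout sparsifies deep neural networks. *ICML*, 2017.

Neklyudov, K., Molchanov, D., Ashukha, A., and Vetrov, D. Variance networks: when expectation does not meet your expectations. *ICLR*, 2019.

Neyshabur, B., Bhojanapalli, S., McAllester, D., and Srebro, N. Exploring generalization in deep learning. *NeurIPS*, 2017.

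Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

Rivest, R. L. Learning decision lists. *Machine Learning*, 2, 1987.

Roberts, D. A., Yaida, S., and Hanin, B. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

Rouchouse, D., Gonon, A., Gribonval, R., and Guedj, B. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.

Tsuzuku, Y., Sato, I., and Sugiyama, M. Normalized flat minima: exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. *ICML*, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

## A. Notation

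In Appendix B and in the proofs of the lower bounds, $\phi$ is a superlinear rectifier. Constants, including those in $O(\cdot)$, depend only on $\phi$. Powers of two and of four may have negative exponents.

For a standard Gaussian $\xi$, define the variance map and its gain by

$$V(q)=2\,\mathbb E\,\phi(\sqrt q\,\xi)^2,\qquad g(q)=V(q)/q,\qquad\kappa=g(1).$$

With this normalization, ReLU would have $g\equiv1$.

We use the following case of Bernstein's inequality (Vershynin, 2018, Sec. 2.8). Let $Z_1,\dots,Z_N$ be i.i.d. with $|Z_i|\le2\xi_i^2+1$ for standard Gaussians $\xi_i$. For $0<t\le1$, their average differs from $\mathbb EZ_1$ by more than $t$ with probability at most $2e^{-c_0Nt^2}$, where $c_0>0$ is absolute.

## B. Computing with variances

### B.1. The variance map

**Lemma B.1.** *We have $|\phi(z)|\le|z|$. The function $g$ is smooth on $(0,\infty)$, with $g'>0$, $0<g<1$, and $1-g(q)\le3A/\sqrt q$.*

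*Proof.* Since $A<\infty$, we have $\psi(z)\to1$ as $z\to\infty$. Hence $\psi\le1$, which gives $|\phi(z)|\le|z|$. By continuity this includes $\phi(0)=0$.

By symmetry,

$$g(q)=\mathbb E\big[\xi^2\psi(\sqrt q|\xi|)\big]=\mathbb E\,\psi(\sqrt qY),$$

where $Y$ has the $\chi_3$ distribution. Thus $0<g<1$. The density of $\sqrt qY$ is proportional to $q^{-3/2}z^2e^{-z^2/(2q)}$. Differentiating it in $q$ shows that $g$ is smooth and that

$$qg'(q)=\tfrac12\operatorname{Cov}\big(\psi(\sqrt qY),Y^2\big).$$

The covariance is positive because $\psi$ is nondecreasing and not constant, and $Y$ has full support on $(0,\infty)$.

The triangle inequality in $L^2$ gives $\sqrt{V(q)/2}\ge\sqrt{q/2}-A$. Hence $g(q)\ge1-2\sqrt2A/\sqrt q$. ∎

### B.2. Variance circuits

A *circuit* consists of layers of gates. Each gate has nonnegative coefficients on the input coordinates and on the gates of the preceding layer. The last layer consists of two gates, called $+$ and $-$.

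Fix a tolerance $\tau\in(0,1]$ and an input $x$.

- A *reading* of coordinate $i$ is any number in $[e^{-\tau}x_i^2,\,e^{\tau}x_i^2]$.
- A *reading* of a gate with value $q\ge0$ is any $v\ge0$ with $|v-V(q)|\le\tau q$.
- In a *run*, the value of each gate is the linear combination of readings given by its coefficients. Different gates may receive different readings of the same source.

The circuit *computes* a labeling $y$ of $X$ with tolerance $\tau$ if every run on every $x\in X$ satisfies

$$q_{y(x)}\ge\max\{100\,q_{-y(x)},\ 400A^2\}. \tag{11}$$

Large values are transmitted almost unchanged. If $q\ge(3A/\tau)^2$, Lemma B.1 gives $1-2\tau\le v/q\le1+\tau$. Hence, for $\tau\le1/4$,

$$q=0\ \text{ or }\ q\ge(3A/\tau)^2\quad\Longrightarrow\quad e^{-3\tau}q\le v\le e^{3\tau}q. \tag{12}$$

A *chain of length $T$* consists of gates with values $q_0,\dots,q_T$ in consecutive layers. They satisfy $q_{t+1}=v_t/\kappa$, where $v_t$ is a reading of $q_t$. An *output* of the chain is $o=\kappa^Tv_T$, for any reading $v_T$ of $q_T$. A gate in the next layer can therefore form any nonnegative linear combination of outputs.

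**Lemma B.2 (threshold gate).** *There are $c_1\in(0,1/2]$ and $C_1\ge1$ with the following property. Let $0<\gamma\le1/2$, $T\ge1$ and $\tau\le c_1\min(\gamma,1/T)$. Every output of a chain of length $T$ satisfies:*

1. *$o\le3q_0$;*
2. *if $q_0\le e^{-\gamma}$, then $o\le\kappa^T$;*
3. *if $q_0\ge e^{\gamma}$, then $o\ge\gamma^{C_1}$.*

*Proof.* Since $g$ is increasing and $g'(1)>0$, we can choose $c_1\in(0,1/2]$ such that

$$|g(e^\ell)-\kappa|\ge2c_1\min(|\ell|,1)\qquad\text{for all }\ell\in\mathbb R.$$

If some $q_t$ is zero, then $o=0$ and the first two claims hold. The growth estimate below shows that this cannot happen in the third case. Otherwise put $r_t=v_t/q_t$. Then

$$|r_t-g(q_t)|\le\tau,\qquad q_{t+1}=q_t\,r_t/\kappa,\qquad o=q_0\prod_{t=0}^Tr_t.$$

The first claim follows from $(1+\tau)^{T+1}\le e^{2c_1}\le3$.

If $q_t\le e^{-\gamma}$, then $r_t\le\kappa-2c_1\gamma+\tau\le\kappa$, so $q_{t+1}\le q_t$. Induction gives the second claim.

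For the third, put $\ell_t=\ln q_t$. If $\ell_t\ge\gamma$, then $r_t\ge\kappa+c_1\min(\ell_t,1)$. Since $\kappa<1$,

$$\ell_{t+1}\ge\ell_t+\tfrac{c_1}{2}\min(\ell_t,1).$$

Thus $\ell_t$ grows geometrically until it reaches $1$, and at least linearly afterwards. It follows that $\sum_te^{-\ell_t/2}=O(\ln(1/\gamma))$. Using $r_t\ge\kappa$ and Lemma B.1,

$$\sum_{t=0}^T\ln\frac1{r_t}\le\frac1\kappa\sum_{t=0}^T\big(3Ae^{-\ell_t/2}+\tau\big)=O(\ln(1/\gamma)).$$

As $q_0\ge1$, the claim follows. ∎

A circuit is *normal* if only its first layer reads the inputs, and every nonzero coefficient of that layer is a power of four.

**Lemma B.3 (normal form).** *Suppose that a circuit with $D$ layers and at most $N$ gates per layer computes $y$ on a finite set $X\subset[0,\infty)^p\setminus\{0\}$ with tolerance $\tau$. Then a normal circuit with $D+1$ layers and at most $N+p$ gates per layer computes $y$ with tolerance $\tau_0=\tau/(4D)$.*

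*Proof.* Let $x_{\min}$ be the smallest nonzero coordinate occurring in $X$. Let $\Lambda$ be the least power of four with $\Lambda x_{\min}^2\ge e(3A/\tau_0)^2$.

For each coordinate $i$, add a copy gate to each of the layers $0,\dots,D-1$. The copy in layer $0$ reads coordinate $i$ with coefficient $\Lambda$. Each later copy reads its predecessor with coefficient $1$.

By induction and (12), every reading of the copy in layer $l-1$ is within a factor $e^{(3l+1)\tau_0}\le e^\tau$ of $\Lambda x_i^2$. The choice of $\Lambda$ ensures that (12) applies at each step.

Wherever an original gate reads coordinate $i$ with coefficient $c$, let it read the preceding copy with coefficient $c/\Lambda$. Each run of the new circuit then restricts to a run of the original circuit with tolerance $\tau$. ∎

### B.3. From circuits to networks

**Lemma B.4 (realization).** *Suppose that a normal circuit computes $y$ on $X$ with tolerance $\tau\le1/4$. Let it have $G$ gates in $D$ layers, with at most $N$ gates per layer. Let $b$ be the least power of four exceeding $C_0\tau^{-2}\ln(G/\epsilon)$, for a sufficiently large absolute constant $C_0$. Then some $\mathbb Q_{\sigma,\rho}$ with $K\le K_\epsilon$ fits $y$ with error $\epsilon$ in each of the following architectures:*

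(a) *the plain network of depth $D$ and width $Nb$, with $\rho$ supported on the output layer;*

(b) *any residual network of depth at least $G$ and width at least $p+Gb$, with node-wise scales.*

*Every nonzero scale, and every nonzero row or column factor in (b), is a power of two. Its square is within a factor $8b$ of $1$ or of a coefficient of the circuit.*

*Proof.* All scales and entries of $\rho$ that we do not specify are zero.

*Hidden layers in (a).* Represent each gate by a bundle of $b$ neurons. An input coefficient $c$ becomes the scale $\sqrt c$ on the weights from that coordinate to the bundle.

For a coefficient $c>0$ between two gates, choose a power of two $\sigma$ with $2c/b\le\sigma^2<8c/b$. Put $b'=\lceil2c/\sigma^2\rceil\in(b/4,b]$. Connect the first $b'$ neurons of the source bundle to every neuron of the target bundle, with scale $\sigma$.

Fix $x\in X$. Conditionally on the earlier layers, the pre-activations in bundle $j$ are i.i.d. centered Gaussians. Call their common variance $q_j$. If a source bundle has activations $a_1,\dots,a_b$, its contribution to $q_j$ is

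$$\sigma^2\sum_{i\le b'}a_i^2=c\cdot\frac{b'\sigma^2}{2c}\cdot\frac2{b'}\sum_{i\le b'}a_i^2. \tag{13}$$

Put $t=\tau/8$. The middle factor in (13) lies in $[1,1+4/b]\subset[1,1+t]$.

Suppose that the source has variance $q>0$. Conditionally on the layers before it, $a_i=\phi(\sqrt q\,\xi_i)$ for independent standard Gaussians $\xi_i$. The variables $2a_i^2/q$ have mean $g(q)$ and are at most $2\xi_i^2$. By Bernstein's inequality, the last factor in (13) is within $tq$ of $V(q)$, except with probability $2e^{-c_0bt^2/4}$. If $q=0$, the contribution is zero.

On these events, (13) equals $c$ times a reading of the source. The numbers $q_j$ then form a run, so (11) holds.

For each of the two last bundles, we require in addition that $b^{-1}\sum_ia_i^2\le q$ and $b^{-1}\sum_i\max(\xi_i,0)\ge0.35$. The corresponding expectations are at most $q/2$ and greater than $0.39$, so the same probability bound applies. There are $O(G^2)$ events in all. For large $C_0$, they hold together with probability at least $1-\epsilon/3$.

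*Output layer in (a).* For $s=\pm1$, give each weight leaving bundle $s$ the scale $1$ and $\rho_e=s\rho_0/\sqrt b$, where $\rho_0^2=72\ln(3/\epsilon)$. Then $K=\rho_0^2$.

Write $q=q_{y(x)}$ and suppose that the above events hold. By (11), the average activation of bundle $y(x)$ is at least $0.35\sqrt q-A\ge0.3\sqrt q$. That of the other bundle is at most $\sqrt{q_{-y(x)}}\le0.1\sqrt q$ in absolute value.

Conditionally on the hidden layers, $y(x)f_\theta(x)$ is therefore Gaussian, with mean at least $0.2\rho_0\sqrt{bq}$ and variance at most $1.01\,bq$. Its mean is at least $\rho_0/6$ standard deviations. Hence it is nonpositive with probability at most $e^{-\rho_0^2/72}=\epsilon/3$. This proves (a).

*Residual networks.* Give each gate its own block, in the order of the layers, and let its bundle be the first $b$ hidden units of that block.

Each gate other than $\pm$ also receives $b$ private channels of the residual stream, which are initially zero. Its matrix $U^{(l)}$ has row factor $1$ on these channels and column factor $b^{-1/2}$ on the bundle. Given the activations $a_i$, the channels are i.i.d. $\mathcal N(0,b^{-1}\sum_ia_i^2)$. No other block writes to them.

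The matrix $W^{(l)}$ has row factor $1$ on the bundle. Its column factors are the scales used in (a), placed on the input coordinates or on the first $b'$ private channels of each source. These scales are node-wise.

The last factor in (13) becomes $(2/b)\sum_{i\le b}a_i^2$ times an average of $b'$ independent $\chi_1^2$ variables. Bernstein's inequality applies to both averages. Since $(1+t)^3-1\le\tau$, the variances again form a run, and all required events hold with probability at least $1-\epsilon/3$.

The blocks of the gates $+$ and $-$ write to one further channel, using the output weights of (a). The final linear map reads this channel with scale $1$ and $\rho_e=\sqrt{2\ln(3/\epsilon)}$. That weight is nonpositive with probability at most $\epsilon/3$. The total error is at most $\epsilon$, and $K=73\ln(3/\epsilon)$. ∎

## C. Proofs

### C.1. Theorem 4.1

The vectors $(x_1^2,\dots,x_p^2)$, for $x\in X$, are distinct and nonzero. Choose $c_i>0$ such that $\pi(x)=\sum_ic_ix_i^2$ takes distinct values $0<\pi_1<\dots<\pi_M$ on $X$. Let $y_1,\dots,y_M$ be the corresponding labels. Choose $\gamma\in(0,1/2]$ with $\pi_{j+1}\ge e^{4\gamma}\pi_j$ for all $j$. Put

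$$\eta=\gamma^{C_1},\qquad B=14\,\pi_M/\pi_1,\qquad\omega=1+200B/\eta.$$

Take any $T\ge1$ with $M\omega^M\kappa^T\le\eta/200$, and let $\tau=c_1\min(\gamma,1/T)$.

Use $M$ chains of length $T$. The first gate of chain $j$ reads $e^{2\gamma}\pi(x)/\pi_j$, up to the factor $e^{\pm\tau}$ allowed in input readings. On the $i$-th point, its value is at least $e^\gamma$ if $j=i$, and at most $e^{-\gamma}$ if $j>i$. Lemma B.2 gives

$$o_i\ge\eta,\qquad o_j\le\kappa^T\ \ (j>i),\qquad o_j\le3e^{3\gamma}\pi_M/\pi_1\le B\ \ (j<i).$$

Define the last two gates by

$$q_s=\frac{400A^2}{\eta}\sum_{j:\,y_j=s}\omega^jo_j.$$

On the $i$-th point, the sum for $s=y_i$ is at least $\omega^i\eta$. The other sum is at most

$$\frac{\omega^iB}{\omega-1}+M\omega^M\kappa^T\le\frac{\omega^i\eta}{100}.$$

Thus (11) holds, and Lemmas B.3 and B.4(a) finish the proof. Since $T$ can be arbitrarily large, so can the depth. ∎

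### C.2. Theorem 4.2

Let $X$ consist of the points $(u,\mathbf 1-u,w,\mathbf 1-w)$ with $u,w\in\{0,1\}^k$, and write the labels as $y(u,w)$. Let $\mathrm{ag}(\cdot,\cdot)$ count the positions at which two strings agree. For fixed $u'$ and $w'$, both $\mathrm{ag}(u,u')$ and $\mathrm{ag}(w,w')$ are sums of $k$ squared input coordinates. Put

$$\gamma_1=\frac1{4k},\qquad\eta=\frac{\gamma_1^{C_1}}8,\qquad\gamma_2=\frac\eta{8k}.$$

Let $T$ be the least integer with $2^k\kappa^T\le\gamma_2^{C_1}/100$, and let $\tau=c_1\min(\gamma_2,1/T)$. Then $T=O(k)$, $\tau\ge k^{-O(1)}$ and $2^k\kappa^T\le\eta$. All chains below have length $T$.

*Decoding the column.* For each $w'\in\{0,1\}^k$, use a chain whose first gate reads $\mathrm{ag}(w,w')/(k-\frac12)$. This ratio is at least $e^{2\gamma_1}$ if $w'=w$, and at most $e^{-2\gamma_1}$ otherwise. It never exceeds $4/3$. Since $\tau\le\gamma_1$, Lemma B.2 gives

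$$8\eta\le o_w\le8,\qquad o_{w'}\le\kappa^T\ \ (w'\ne w).$$

*Selecting the row.* For each $u'\in\{0,1\}^k$ and $s=\pm1$, consider

$$t_{u',s}=\mathrm{ag}(u,u')+\frac18\sum_{w':\,y(u',w')=s}o_{w'}.$$

There are three cases.

- If $u'=u$ and $s=y(u,w)$, then $t_{u',s}\ge k+\eta$.
- If $u'=u$ and $s\ne y(u,w)$, then $o_w$ is absent from the sum, so $t_{u',s}\le k+\eta/8$.
- If $u'\ne u$, then $t_{u',s}\le(k-1)+1+\eta/8=k+\eta/8$.

The two levels are separated, because

$$\ln\frac{k+\eta}{k+\eta/8}\ge\frac{7\eta/8}{k+\eta}\ge4\gamma_2.$$

Start a second chain from a gate that reads $t_{u',s}/\sqrt{(k+\eta)(k+\eta/8)}$. The input readings change this number by a factor of at most $e^\tau\le e^{\gamma_2}$. By Lemma B.2, the output $o_{u',s}$ is at least $\gamma_2^{C_1}$ in the first case and at most $\kappa^T$ in the others.

*Output gates.* Put

$$q_s=400A^2\gamma_2^{-C_1}\sum_{u'}o_{u',s}.$$

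The choice of $T$ gives (11).

*Size.* The circuit has $2T+3=O(k)$ layers, with at most $2^{k+1}$ gates each. Its number of gates and its tolerance do not depend on the labels. Lemmas B.3 and B.4(a) give a plain network of depth $O(k)$ and width $(2^{k+1}+4k)b$, where $b\le k^{O(1)}\ln(3/\epsilon)$.

Here $x_{\min}=1$, so every nonzero coefficient of the normal circuit lies between $2^{-O(k)}$ and $2^{O(k)}$. The scales therefore belong to $\mathcal B_R$ with $R=O(k+\ln b)=O(\ln h)$. ∎

### C.3. Corollaries 4.3–4.5

*Corollary 4.3.* Suppose that every labeling of $M\ge10$ points can be fitted with error $0.1$ and $K\le250$. Let $\mathcal D$ be uniform on these points, with label $+1$. Given a sample of size $m\le M/10$, fit the labeling that is $+1$ on the sampled points and $-1$ elsewhere. The training error is at most $0.1$, and the true error is at least $0.9^2$. This proves (5).

Now apply (4) with $m=\lfloor M/10\rfloor$, $\lambda=0.7m$ and $\delta=1/2$. It forces

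$$\Xi\ge0.245\,m-250-\ln2\ge M/50-251. \tag{14}$$

In Theorem 4.2 we have $M=4^k$ and $2^k\le n\le4^kk^{O(1)}$. This gives both lower bounds in terms of $n$. The upper bound in (6) is $n\ln|\mathcal B_R|$. ∎

*Corollary 4.4.* Apply Theorem 4.1 or 4.2 with $\epsilon=1/(2M)$. Let $E$ be the event that all points are classified correctly. A union bound gives $\mathbb Q_{\sigma,\rho}(E)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\frac14\le\mathbb P_\sigma(E)\ \mathbb E_{\mathbb P_\sigma}\Big(\frac{d\mathbb Q_{\sigma,\rho}}{d\mathbb P_\sigma}\Big)^2=\mathbb P_\sigma(E)\,e^{2K}\le\mathbb P_\sigma(E)\,(6M)^{146}.\qquad\blacksquare$$

*Corollary 4.5.* Apply Theorem 4.1 to $y=\operatorname{sign}f$, with error $\epsilon/2$ and depth at least that of $f$. The three activations satisfy $\phi(z)-\phi(-z)=z$, so $f$ can be extended to the same depth without changing its function. Place the two networks side by side and add their outputs.

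Use the weights of $f$ as the means in the first branch, with scales so large that they contribute at most $1$ to $K$. Multiply the output scales of the second branch by $t>0$, keeping $\rho$ fixed. This does not change $K$.

At the mean, all hidden units of the second branch output $\phi(0)=0$, so $f_{\bar\theta}=f$. Under noise, the output is $f_1(x)+tf_2(x)$, where $f_1(x)$ is finite and $y(x)f_2(x)>0$ with probability at least $1-\epsilon/2$. Since $X$ is finite, the error is at most $\epsilon$ on all of $X$ for large $t$. ∎

### C.4. Theorem 5.1

Each hidden unit has a type in $\mathcal B^2$, consisting of its row factor in the incoming matrix and its column factor in the outgoing matrix. The remaining factors belong to the $p$ inputs, the $d+1$ bias columns and the output row.

Permuting the hidden units within each layer permutes the coordinates of $\theta$, by a map $\Pi$ say, and preserves $f_\theta$. It sends $\mathbb P_\sigma$ to $\mathbb P_{\Pi\sigma}$ and preserves KL divergences. Inequality (4) for $(\mathbb Q,\sigma)$ is therefore identical to (4) for $(\Pi_\#\mathbb Q,\Pi\sigma)$. Since the bound for one prior holds for all posteriors, it suffices to take the union bound over one scale vector from each orbit.

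An orbit is determined by the $p+d+2$ remaining factors and by the number of units of each type in each layer. There are at most

$$|\mathcal B|^{p+d+2}(h+1)^{d|\mathcal B|^2}$$

possibilities, which gives (7). ∎

### C.5. Theorem 5.2

Put $\gamma=1/4$. Let $T=O(\ln d)$ be the least integer with $d\kappa^T\le\gamma^{C_1}/100$, and set

$$N=\Big\lfloor\frac{d-2}{2(T+2)}\Big\rfloor,\qquad H=\lfloor h/2\rfloor,\qquad\tau=\min\{c_1\gamma,\ c_1/T,\ 1/50\}.$$

The inputs are the $NH$ pairs $(x,x')=(e_i,e_j)\in\mathbb R^N\times\mathbb R^H$ of standard basis vectors, with labels $y(i,j)$.

Let $\Lambda$ be the least power of four above $e(3A/\tau)^2$. For each $i'\le N$ and $s=\pm1$, use a first-layer gate that reads

$$\Lambda\Big(x_{i'}^2+\sum_{j':\,y(i',j')=s}(x'_{j'})^2\Big).$$

This equals $2\Lambda$ if $i'=i$ and $s=y(i,j)$. Otherwise it equals $0$ or $\Lambda$.

Feed this gate, with coefficient $1/(\sqrt2\Lambda)$, into a chain of length $T$. By (12), the accumulated error is a factor of at most $e^{4\tau}$, and $\ln\sqrt2-4\tau\ge\gamma$. By Lemma B.2, the output $o_{i',s}$ is at least $\gamma^{C_1}$ for the matching pair $(i',s)$, and at most $\kappa^T$ for all others. The gates

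$$q_s=400A^2\gamma^{-C_1}\sum_{i'}o_{i',s}$$

therefore satisfy (11).

This circuit is normal and has $G=2N(T+2)+2\le d$ gates. Apply Lemma B.4(b) with $\epsilon=0.1$. The bundle size is $b=O(\ln^3d)$, so the required width $N+H+Gb$ is at most $h$ when $C$ is large. The row and column factors lie in $\mathcal B_R$ with $R=O(\ln d)$.

The number of points is $NH=\Omega(hd/\ln d)$. Hence (14) gives the lower bound in (8), after enlarging $C$. The upper bound counts the $4hd+h+1$ row and column factors. ∎

### C.6. Theorem 6.1

We generate the network's response one unit at a time, as in the local reparameterization of Kingma et al. (2015). For a unit $v$, let $a$ be the vector of its incoming activations, including the constant $1$. Let $\sigma_v$ and $\rho_v$ be the parts of $\sigma$ and $\rho$ on its incoming weights. Put

$$s_v=\|\sigma_v\odot a\|,\qquad\mu_v=\Big\langle\rho_v,\frac{\sigma_v\odot a}{s_v}\Big\rangle,$$

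with $\mu_v=0$ if $s_v=0$. Given the earlier units, the pre-activation has the law of $s_v\zeta_v$, where $\zeta_v\sim\mathcal N(\mu_v,1)$. Let $\mathbb M_x$ be the resulting law of the vector $\zeta=(\zeta_v)_v$ on input $x$.

Fix $\zeta$ and evaluate the network on both $x$ and $x'$. We claim that each activation on $x'$ equals the corresponding activation on $x$ times a factor in $[e^{-\Delta},e^\Delta]$. This holds for the inputs and the constants. It passes from the incoming activations to $s_v$, and then, by sublinearity, to $\phi(s_v\zeta_v)$.

In particular, $s_v$ vanishes on both inputs or on neither. The event $\{yf\le0\}$ is thus the same set of vectors $\zeta$ for both inputs.

Let $J$ be a diagonal matrix with $\|J\|\le\Delta$, and let $z\ne0$. The curve $t\mapsto e^{tJ}z/\|e^{tJ}z\|$ has speed at most $\Delta$. Applying this with $z=\sigma_v\odot a$ gives

$$|\mu_v(x,\zeta)-\mu_v(x',\zeta)|\le\Delta\|\rho_v\|.$$

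By the chain rule for the KL divergence,

$$\mathrm{KL}[\mathbb M_x\,\|\,\mathbb M_{x'}]=\frac12\,\mathbb E_{\mathbb M_x}\sum_v\big(\mu_v(x,\zeta)-\mu_v(x',\zeta)\big)^2\le K\Delta^2.$$

Pinsker's inequality now gives (9).

For (10), let $N=\lfloor m^{1/(p+2)}\rfloor$. Partition $[e^{-r},1]^p$ into $N^p$ equal cubes in logarithmic coordinates. By (9), moving every input to the center of its cube changes each of $\mathcal L_{\mathcal D}(\mathbb Q)$ and $\mathcal L_{\mathcal S}(\mathbb Q)$ by at most $\frac r{2N}\sqrt{K/2}$.

After this move, their difference is at most the total variation distance between the true and empirical distributions on the $2N^p$ pairs of cube and label. This distance does not depend on the network. Its expectation is at most $\frac12\sqrt{2N^p/m}\le m^{-1/(p+2)}$. By the bounded differences inequality, it exceeds its expectation by more than $\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$. Since $1/N\le2m^{-1/(p+2)}$, (10) follows. ∎
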